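\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dia}{\Diamond}
\newcommand{\et}{\wedge}
\newcommand{\vel}{\vee}
\newcommand{\imp}{\rightarrow}
\newcommand{\lang}{\mathcal L}
\newcommand{\X}{\mathcal X}
\newcommand{\kfv}{\mathcal{K}45}
\newcommand{\kdfv}{\mathcal{KD}45}
\newcommand{\sv}{\mathcal{S}5}
\newcommand{\cut}{{\upharpoonright}}
\newcommand{\becomes}{\rightsquigarrow}
\newcommand{\ite}{\mathsf{if}}

\begin{document}

\title{True Lies for Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A believable true lie is a formula that becomes true whenever it is announced while it is false but considered possible. {\AA}gotnes, van Ditmarsch and Wang characterized these formulas syntactically for one agent. We give two characterizations for any finite number of agents. The first is a closure condition on the disjuncts of a canonical normal form. It is necessary and sufficient on $\kfv$ and on $\kdfv$. The second generates the believable true lies from arbitrary formulas, by a schema containing an eliminable refinement quantifier. On $\kdfv$ the schema has a numerical parameter and generates them up to $\kdfv$-equivalence. Both methods also characterize the successful and the self-refuting formulas of multi-agent $\sv$. With two or more agents, no schema without the quantifier both yields only believable true lies and leaves each of them fixed. Finally, we refute a conjecture of the same authors: in two-agent $\sv$, repeatedly announcing whether one fixed formula holds can produce any sequence of truth values.
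\end{abstract}

\section{Introduction}

\begin{quote}
{\em The Last National Bank is solvent until word goes round that it is not. Each depositor hears the rumour, knows that the others have heard it too, and hurries to withdraw ahead of them. Soon the rumour is correct. \\ \mbox{}\hfill (After \citealp{merton})}
\end{quote}

This lie comes true because it has several hearers, who reason about each other. Its purely informational counterpart, in which only beliefs change, was studied by \citet{adw}. They work in the logic of believed announcements of \citet{gg}, and call $\phi$ a {\em true lie} if $\neg\phi\imp[\phi]\phi$ is valid. It is a {\em believable true lie} if the implication holds wherever every agent considers $\phi$ possible. Their characterization theorem is for a single hearer: on $\kdfv$, a single-agent formula is a believable true lie iff it is not equivalent to a `disjunctive lying form'. That notion quantifies over sets of disjuncts and tests an auxiliary formula for satisfiability. The method comes from \citet{hi}, who used it for successful and self-refuting formulas. It depends on the fact that nested modalities of one agent can be eliminated. \citet[Section 6]{adw} leave multi-agent true lies uncharacterized, and record that the multi-agent problem is open for successful and self-refuting formulas as well.

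The closest other work is the following. \citet{ss} obtain partial results on multi-agent successful formulas. \citet{ya} classifies the patterns of truth values that can be valid under iterated announcement. \citet{yb} characterizes the multi-agent formulas that cannot be known or believed, which are static properties, and \citet{yc} describes success and self-refutation by equations for the update operator. To our knowledge, none of these classes of announcements has been characterized syntactically for several agents. Membership in each is decidable, because announcements can be eliminated. The question is what the members look like.

We answer it in two ways, for any finite number of agents and any modal depth. The first answer extends the theorem of \citet{adw} in its own spirit. It is a condition on the disjuncts of a normal form, stated by a recursion on formulas with no satisfiability test. The normal form is canonical and can be much larger than theirs. The second answer is generative. We give a shape, the {\em guarded form}, such that every formula of that shape is a believable true lie and every believable true lie is equivalent to one. The formula that is put into the shape is arbitrary. The shape uses a refinement quantifier, which can be eliminated from each instance, and we prove that a schema of this kind cannot do without it.

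We borrow several tools. Our normal forms are those of \citet{fine}, with agents alternating as in \citet{hfd}. For the refinement quantifier see \citet{rml}. Its elimination in logics of belief is known \citep{hfd,fht}, and we include a short proof. Guarded forms are modelled on L\"owenheim's reproductive solutions of Boolean equations and their modal analogues \citep{ghilardi}. Playing a long chain against bounded modal depth, as in our negative results, is familiar from modal unification \citep{jerabek}.

Section~\ref{sec.logic} fixes the logic and Section~\ref{sec.overview} states the results. The two characterizations are proved in Sections~\ref{sec.nf} and~\ref{sec.guard}, and the limits of the second in Section~\ref{sec.limits}. Section~\ref{sec.whether} settles the question of \citet[Section 7]{adw} on iterated announcement whether.

\section{Believed announcements and refinements} \label{sec.logic}

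Let $A$ be a finite non-empty set of agents. There are countably many propositional variables.

\begin{definition}[Language]
The language $\lang$ is given by $\phi ::= p \mid \neg\phi \mid (\phi\et\phi) \mid \Box_a\phi \mid [\phi]\phi$, where $a\in A$. A formula without announcements is {\em basic}, and its {\em depth} is its modal depth. We put $\Dia_a\phi=\neg\Box_a\neg\phi$, $\Box_A\phi=\bigwedge_a\Box_a\phi$ and $\Dia_A\phi=\bigwedge_a\Dia_a\phi$.
\end{definition}

\begin{definition}[Structures]
In a Kripke model $M=(S,R,V)$, let $R_a(s)$ be the set of $a$-successors of $s$. The model is in $\kfv$ if $t\in R_a(s)$ implies $R_a(t)=R_a(s)$. It is in $\kdfv$ if moreover no $R_a(s)$ is empty, and in $\sv$ if moreover always $s\in R_a(s)$. A state is a {\em dead end} if some agent has no successor there.
\end{definition}

\begin{definition}[Semantics]
Basic formulas are interpreted as usual. The {\em update} $M|\phi$ is $M$ without the arrows whose target falsifies $\phi$ in $M$, and $M,s\models[\phi]\xi$ iff $M|\phi,s\models\xi$.
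\end{definition}

All our models are in $\kfv$, which is closed under updates. In such a model the target of an $a$-arrow is its own $a$-successor. Announcements commute with the Boolean connectives and do not affect variables, and $[\phi]\Box_a\xi$ is equivalent to $\Box_a(\phi\imp[\phi]\xi)$. So every formula is equivalent to a basic one. If $\phi$ and $\xi$ are basic of depth at most $d$, then $[\phi]\xi$ has a basic equivalent of depth at most $2d$.

\begin{definition}[$\sigma$-validity, \citealp{adw}]
For $\sigma\in\{0,1\}^2$, let $\sigma_i(\phi)$ be $\phi$ if $\sigma_i=1$ and $\neg\phi$ otherwise. On a class $\X$, a formula $\phi$ is {\em $\sigma$-valid} if $\sigma_1(\phi)\imp[\phi]\sigma_2(\phi)$ is valid, and {\em believable $\sigma$-valid} if
\[ (\sigma_1(\phi)\et\Dia_A\phi)\imp[\phi]\sigma_2(\phi) \]
is valid. The cases $01$, $11$, $10$ and $00$ are the {\em true lies}, {\em successful formulas}, {\em self-refuting formulas} and {\em impossible lies}.
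\end{definition}

Observe that $M,s\models\Dia_A\phi$ iff $s$ is not a dead end of $M|\phi$. If $M\in\sv$ and $M,s\models\phi$, then $s$ generates the same $\sv$ submodel in $M|\phi$ as in the restriction of $M$ to the $\phi$-states. So on $\sv$ the cases $11$ and $10$ are the usual notions for truthful announcements, and they are invariant under $\sv$-equivalence.

\begin{definition}[Refinement]
$(N,t)$ {\em refines} $(M,s)$ if some relation $Z$ containing $(t,s)$ has the following property: whenever $uZv$, the states $u$ and $v$ have the same valuation, and each $a$-successor of $u$ is related to an $a$-successor of $v$. The language $\lang_\forall$ extends $\lang$ with formulas $\forall\xi$, true at $(M,s)$ iff $\xi$ is true at all its refinements in $\kfv$.
\end{definition}

Every $(M|\phi,s)$ refines $(M,s)$, and refinements compose. It follows that $\forall\xi$ and $\Box_A\forall\xi$ are {\em persistent}: if true at a state, they are true there after every update. Lemma~\ref{lem.elim} below translates $\lang_\forall$ into basic formulas.

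\section{Lying to several agents} \label{sec.overview}

\subsection{What does a second agent change?}

The formula $p\vel\Box_Ap$ is a true lie on $\kfv$. It is false at every $\neg p$-state that is the target of an arrow, so $\Box_Ap$ holds everywhere after its announcement. For the same reason $p\vel\Box_ap$ and $p\vel\Box_bp$ are true lies. Their disjunction is not even a believable true lie, as we will see in Section~\ref{sec.nf}. Whether a state that $a$ considers possible survives the announcement now depends on what $b$ believes there. Hence the formulas of depth $d$ that are true before an announcement of depth $d$ no longer determine those that are true afterwards.

A second difference is that a believable announcement can create dead ends away from the actual state. Let $A=\{a,b\}$, and take states $s,t,u,w$ with $p$ true at $t$ and $u$ only. Let $R_a$ have the classes $\{s,t\},\{u\},\{w\}$, let $R_b(s)=R_b(u)=\{s,u\}$, and let $R_b(t)=R_b(w)=\{w\}$. The formula
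\[ (p\vel\Box_Ap)\et\neg\Dia_a\Box_b\bot \]
is false and believable at $s$. It stays false, because $t$ loses its $b$-successor. Yet it is $\kdfv$-equivalent to a true lie. So with two agents, being a believable true lie on $\kdfv$ is not invariant under $\kdfv$-equivalence, and we have to say which equivalence is meant. All our notions are invariant under $\kfv$-equivalence.

\subsection{Overview of results}

{\em Types} of depth $d$ are the canonical conjunctions defined in Section~\ref{sec.nf}. Every basic formula of depth at most $d$ is $\kfv$-equivalent to the disjunction of a set $\Phi$ of them. That section also defines, by recursion on formulas, the {\em successors} of a type, the {\em admissible} types for a class $\X$, and a relation $\becomes$ between types that depends on $\Phi$ and $\X$. Write $\Phi(\delta)=1$ if $\delta\in\Phi$ and $\Phi(\delta)=0$ otherwise.

\begin{theorem}[Characterization by normal forms] \label{th.nf}
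Let $\phi$ be $\kfv$-equivalent to $\bigvee\Phi$, where $\Phi$ is a set of types of depth $d\geq1$. Let $\delta,\eps$ range over the types of depth $d$.
\begin{enumerate}
\item On $\kfv$ and on $\kdfv$, $\phi$ is a believable true lie iff $\eps\in\Phi$ whenever $\delta\notin\Phi$, $\delta\becomes\eps$, and $\eps$ has a successor for every agent.
\item More generally, on these classes $\phi$ is $\sigma$-valid iff
\begin{equation} \label{eq.closure}
\Phi(\delta)=\sigma_1 \text{ and } \delta\becomes\eps \quad\text{imply}\quad \Phi(\eps)=\sigma_2 .
\end{equation}
It is believable $\sigma$-valid iff (\ref{eq.closure}) holds for the $\eps$ that have a successor for every agent.
\item On $\sv$, for $\sigma\in\{11,10\}$, $\phi$ is $\sigma$-valid iff (\ref{eq.closure}) holds for the admissible $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof} See Section~\ref{sec.nf}. \end{proof}

For the second characterization, put $D_0=\bigvee_a\Box_a\bot$ and $D_{k+1}=D_0\vel\bigvee_a\Dia_aD_k$. Thus $D_k$ says that a dead end is at most $k$ steps away. Let $\ite(\alpha,\beta,\gamma)$ abbreviate $(\alpha\et\beta)\vel(\neg\alpha\et\gamma)$.

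\begin{definition}[Guarded form] \label{def.guard}
Let $\sigma\in\{0,1\}^2$, let $\psi\in\lang$ be arbitrary, and let $D$ be $\bot$ or some $D_k$. Put
\begin{align*}
G &= \forall\big((\sigma_1(\psi)\et\Dia_A\psi)\imp[\psi](\sigma_2(\psi)\vel D)\big),\\
g_\sigma(\psi,D) &= \ite\big(D,\ \sigma_2(\top),\ \Box_AG\et\ite(G,\,[\Box_AG]\psi,\,\sigma_1(\bot))\big).
\end{align*}
\end{definition}

For true lies this simplifies to
\[ g_{01}(\psi,D)\ =\ D\vel\big(\Box_AG\et(G\imp[\Box_AG]\psi)\big). \]
For $\sv$ we also use the {\em reflexivity formulas} $\rho ::= \top \mid (\Box_a\xi\imp\xi) \mid (\rho\et\rho) \mid \Box_a\rho$, where $\xi$ is any basic formula.

\begin{theorem}[Characterization by guarded forms] \label{th.guard}
Let $\sigma\in\{0,1\}^2$.
\begin{enumerate}
\item A formula is believable $\sigma$-valid on $\kfv$ iff it is $\kfv$-equivalent to some $g_\sigma(\psi,\bot)$.
\item Every $g_\sigma(\psi,D_k)$ is $\sigma$-valid, and hence believable $\sigma$-valid, on $\kdfv$. Every formula that is believable $\sigma$-valid on $\kdfv$ is $\kdfv$-equivalent to some $g_\sigma(\psi,D_k)$.
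\item For $\sigma\in\{11,10\}$, a formula is $\sigma$-valid on $\sv$ iff it is $\sv$-equivalent to some $H\et[H]\psi$, where $H=\forall((\rho\et\psi)\imp[\psi]\sigma_2(\psi))$, $\psi\in\lang$, and $\rho$ is a reflexivity formula.
\end{enumerate}
\end{theorem}

\begin{proof} See Section~\ref{sec.guard}. \end{proof}

A {\em schema} is a formula $\tau(x)$ of $\lang_\forall$ with a placeholder $x$. Call it a {\em general solution at depth $d$} for a property on $\X$ if, for every basic $\psi$ of depth at most $d$,
\begin{itemize}
\item $\tau(\psi)$ has the property on $\X$, and
\item $\tau(\psi)$ is $\X$-equivalent to $\psi$ if $\psi$ has the property on $\X$.
\end{itemize}
The proof of Theorem~\ref{th.guard} supplies general solutions for believable true lies at every depth $d\geq1$, namely $g_{01}(x,\bot)$ on $\kfv$ and $g_{01}(x\vel D_{2d},D_{3d})$ on $\kdfv$. The next result shows that the quantifier is needed exactly when there is more than one agent, and that on $\kfv$ believability is then needed too.

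\begin{proposition} \label{prop.limits}
In (1) and (2), the property is that of being a true lie or that of being a believable true lie, and the class is $\kfv$ or $\kdfv$.
\begin{enumerate}
\item If $|A|=1$, one schema without $\forall$ is a general solution at all depths.
\item If $|A|\geq2$, no schema without $\forall$ is a general solution at depth $4$.
\item If $|A|\geq2$, no schema, even with $\forall$, is a general solution at depth $1$ for true lies on $\kfv$.
\end{enumerate}
\end{proposition}

\begin{proof} See Section~\ref{sec.limits}. \end{proof}

Our last result concerns iteration. Announcing {\em whether} $\phi$ in $(M,s)$ restricts $M$ to the states where $\phi$ has the same value as at $s$. \citet{adw} realize every sequence of truth values by believed announcements on $\kdfv$. They conjecture that on $\sv$ the value of $\phi$ always stabilizes when it is repeatedly announced whether $\phi$. This is false.

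\begin{proposition} \label{prop.whether}
There is a basic formula $\phi$ of depth $2$, with two agents and one variable, such that for every infinite binary sequence $\sigma_1\sigma_2\dots$ there is a pointed $\sv$ model in which, for all $k\geq0$, $\phi$ has value $\sigma_{k+1}$ after $k$ announcements whether $\phi$.
\end{proposition}

\begin{proof} See Section~\ref{sec.whether}. \end{proof}

\section{Characterization by normal forms} \label{sec.nf}

Fix a finite set $P$ of variables. A {\em valuation} is here a conjunction with one literal for each member of $P$. For a finite set $X$ of formulas, let $\nabla_aX=\bigwedge_{x\in X}\Dia_ax\et\Box_a\bigvee X$. We disregard the order of conjuncts and disjuncts.

\begin{definition}[Types]
The only {\em $a$-view} of depth $0$ is $\top$. An {\em $a$-entry} of depth $k$ is the conjunction of a valuation and one $b$-view of depth $k$ for each $b\neq a$. An $a$-view of depth $k+1$ is a formula $\nabla_aX$, where $X$ is a possibly empty set of $a$-entries of depth $k$. A {\em type} $\delta$ of depth $k$ is the conjunction of a valuation and one $a$-view $\delta_a$ of depth $k$ for each $a\in A$.

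The {\em truncation} $\cut j$ to a depth $j\leq k$ keeps valuations and acts on views by $\delta_a\cut0=\top$ and $(\nabla_aX)\cut(j+1)=\nabla_a\{x\cut j\mid x\in X\}$. If $\delta$ has depth $k+1$ and $\delta_a=\nabla_aX$, the {\em $a$-successors} of $\delta$ are the types $x\et(\delta_a\cut k)$ with $x\in X$.
\end{definition}

\begin{lemma} \label{lem.types}
Each state of a $\kfv$ model satisfies exactly one type of depth $k$, its $k$-type, whose truncations are its types of smaller depth. The $a$-successors of its $(k+1)$-type are the $k$-types of its $a$-successors. Every basic formula over $P$ of depth at most $d$ is $\kfv$-equivalent to a disjunction of types of depth $d$.
\end{lemma}

\begin{proof}
By induction on $k$, each state satisfies exactly one $a$-view and one $a$-entry of depth $k$, and these are compatible with truncation. Indeed, its $a$-view of depth $k+1$ lists the $a$-entries of depth $k$ of its $a$-successors. A state has the same $a$-views as its $a$-successors, which gives the second claim. By that claim and induction on $k$, states with the same $k$-type agree on the basic formulas over $P$ of depth at most $k$.
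\end{proof}

\begin{definition}[Admissibility]
For $\kfv$ all types are {\em admissible}. For $\kdfv$ and $\sv$ the types of depth $0$ are admissible. A type $\delta$ of depth $k+1$ is admissible if all its successors are and, for every $a$,
\begin{itemize}
\item in the case of $\kdfv$, $\delta$ has an $a$-successor;
\item in the case of $\sv$, $\delta\cut k$ is an $a$-successor of $\delta$.
\end{itemize}
\end{definition}

By Lemma~\ref{lem.types}, the types of states in models of $\X$ are admissible for $\X$. Now fix $\X$, a depth $d\geq1$, and a set $\Phi$ of types of depth $d$.

\begin{definition}[The relation $\becomes$] \label{def.becomes}
Let $\delta$ be admissible of depth $d$. An {\em $a$-candidate} for $\delta$ is an admissible type $\delta'$ of depth $d$ such that $\delta'_a=\delta_a$ and $\delta'\cut(d-1)$ is an $a$-successor of $\delta$. For a type $\eps$ of depth $k\leq d$, let $\delta\becomes\eps$ iff $\delta$ and $\eps$ have the same valuation and, if $k>0$, the following hold for every $a$.
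\begin{description}
\item[forth] Each $a$-successor of $\delta$ is $\delta'\cut(d-1)$ for an $a$-candidate $\delta'$ such that either $\delta'\notin\Phi$, or $\delta'\becomes\eps'$ for some $a$-successor $\eps'$ of $\eps$.
\item[back] For each $a$-successor $\eps'$ of $\eps$ there is an $a$-candidate $\delta'\in\Phi$ with $\delta'\becomes\eps'$.
\end{description}
An inadmissible type is related to nothing.
\end{definition}

The type $\delta$ describes its successors one level too shallowly to tell whether they survive the announcement of $\bigvee\Phi$. A candidate supplies the missing level. Clause {\bf forth} says that each old possibility is either eliminated or turns into a new one, and {\bf back} that each new possibility has a surviving origin. The recursion is on the depth of $\eps$. It never involves types of depth above $d$, although eliminating the announcement from $[\phi]\phi$ produces depth $2d$. Tabulating it decides the conditions of Theorem~\ref{th.nf} in time polynomial in the length of the list of all types of depth at most $d$.

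For example, let $d=1$. Let $\delta=\alpha\et\bigwedge_a\nabla_aX_a$ be admissible and let $\eps=\alpha\et\bigwedge_a\nabla_aY_a$, where $X_a$ and $Y_a$ are sets of valuations. Let $\mathit{Must}_a$ consist of the valuations in $X_a$ such that every $a$-candidate with that valuation is in $\Phi$, and $\mathit{May}_a$ of those such that some $a$-candidate with that valuation is. Then
\[ \delta\becomes\eps \quad\text{iff}\quad \mathit{Must}_a\subseteq Y_a\subseteq\mathit{May}_a \text{ for all } a. \]
With one agent a candidate is determined by its valuation, so $\mathit{Must}=\mathit{May}$ and $\becomes$ is a function. This is the case treated by \citet{adw}. With two agents, take $\X=\kdfv$, $\phi=p\vel\Box_ap\vel\Box_bp$ and $\delta=\neg p\et\nabla_a\{p,\neg p\}\et\nabla_b\{p,\neg p\}$, so that $\delta\notin\Phi$. The $a$-candidate $\neg p\et\nabla_a\{p,\neg p\}\et\nabla_b\{p\}$ is in $\Phi$, so $\mathit{May}_a=\{p,\neg p\}$, and likewise for $b$. Hence $\delta\becomes\delta$, and $\phi$ is not a believable true lie.

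\medskip

We have to show that choices of candidates made independently at different levels always fit into one model. The model will be a tree.

Consider a rooted tree whose edges are marked with agents, such that an $a$-child has no $a$-children. Agent $a$ is {\em free} at a node that is not an $a$-child. Let $t_a$ be $t$ if $a$ is free at $t$, and the parent of $t$ otherwise. Given a valuation for each node, the {\em plain model} of the tree takes $R_a(t)$ to be the set of $a$-children of $t_a$. The {\em reflexive model} adds $t_a$ to this set. The first is in $\kfv$ and the second is in $\sv$.

\begin{lemma} \label{lem.tree}
Let each node $t$ of such a tree carry a type $\ell(t)$ of depth $k(t)$, and a valuation that agrees with $\ell(t)$. Suppose that whenever $a$ is free at $t$:
\begin{enumerate}
\item[(a)] each $a$-child $u$ of $t$ has $k(t)-1\leq k(u)\leq k(t)$ and $\ell(u)_a=\ell(t)_a\cut k(u)$;
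\item[(b)] if $k(t)>0$, the types $\ell(u)\cut(k(t)-1)$ of these children are exactly the $a$-successors of $\ell(t)$.
\end{enumerate}
Then each node satisfies its label in the plain model. If all labels are admissible for $\sv$, the same holds in the reflexive model.
\end{lemma}

\begin{proof}
We show by induction on $j$ that each $t$ with $k(t)\geq j$ satisfies $\ell(t)\cut j$. This is clear for $j=0$. Let $k(t)\geq j+1$ and fix $a$. By (a), $k(t_a)\geq j+1$, and the $a$-views of $\ell(t)$ and $\ell(t_a)$ have the same truncation $\nabla_aX$ to depth $j+1$. Each $a$-child $u$ of $t_a$ has $k(u)\geq j$, and so satisfies $\ell(u)\cut j$. By (b), the $a$-entries of depth $j$ of these children form exactly the set $X$. Thus $t$ satisfies $\nabla_aX$ in the plain model.

In the reflexive model $t$ has the further successor $t_a$, which satisfies $\ell(t_a)\cut j$. By admissibility and (b), this type is $\ell(u)\cut j$ for one of the children $u$. So the view is again $\nabla_aX$.
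\end{proof}

The {\em tree of a type $\delta$} has root label $\delta$, and each node of positive depth has, for each free $a$, one $a$-child for each $a$-successor of its label. It satisfies (a) and (b). Consequently {\em every admissible type is satisfiable in $\X$}. For $\kfv$ take the plain model, and for $\sv$ the reflexive one. For $\kdfv$ take the plain model after giving each node of depth $0$, repeatedly, a child of depth $0$ for each free agent.

\begin{lemma} \label{lem.real}
Let $\phi$ be $\kfv$-equivalent to $\bigvee\Phi$, and let $\delta,\eps$ have depth $d$. If $\X=\sv$, assume that $\delta\in\Phi$ and that $\eps$ is admissible. Then $\delta\becomes\eps$ iff there are $M\in\X$ and $s$ with $M,s\models\delta$ and $M|\phi,s\models\eps$.
\end{lemma}

\begin{proof}
Let $M\in\X$. We show by induction on $k\leq d$ that the $d$-type of any state $s$ in $M$ is related to its $k$-type in $M|\phi$. The valuations agree. The $d$-type $\delta'$ of any $t\in R_a(s)$ is an $a$-candidate, and the arrow from $s$ to $t$ survives iff $\delta'\in\Phi$. By Lemma~\ref{lem.types} and the induction hypothesis, these types witness {\bf forth} and {\bf back}.

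Conversely, let $\delta\becomes\eps$. We build a tree in which every node $t$ has an admissible first label $\delta_t$ of depth $d$. Some nodes also have a second label $\eps_t$, with $\delta_t\becomes\eps_t$. The root has the labels $\delta$ and $\eps$. Let $a$ be free at $t$.
\begin{itemize}
\item Suppose $t$ has a second label of positive depth. Choose a witness $\delta'$ for each requirement in {\bf forth} and {\bf back}, and give $t$ an $a$-child with first label $\delta'$. If $\delta'\in\Phi$, the requirement also provides an $a$-successor $\eps'$ of $\eps_t$ with $\delta'\becomes\eps'$, and this is the child's second label. If $\delta'\notin\Phi$, the child has none.
\item Otherwise, give $t$ one $a$-child for each $a$-candidate for $\delta_t$, with no second label. Since $\delta_t$ is satisfiable in $\X$, Lemma~\ref{lem.types} shows that each $a$-successor of $\delta_t$ is the truncation of some $a$-candidate.
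\end{itemize}
Let $M$ be the reflexive model of this tree if $\X=\sv$, and its plain model otherwise. The first labels satisfy (a) and (b), with constant depth $d$. If $\X=\kdfv$, admissibility and (b) make $M$ serial. So $M\in\X$, and $M,t\models\delta_t$ for all $t$ by Lemma~\ref{lem.tree}. In particular, $\phi$ holds at $t$ iff $\delta_t\in\Phi$.

Now remove each non-root node $t$ with $\delta_t\notin\Phi$, together with its descendants. The corresponding model of the remaining tree is the submodel of $M|\phi$ generated by the root. In the reflexive case this uses $\delta\in\Phi$. Label each remaining node with $\eps_t$ if that exists, and with $\delta_t\cut0$ otherwise. If a node has a label of positive depth and $a$ is free there, its remaining $a$-children are labelled with $a$-successors of that label, and by {\bf back} with all of them. The children of the other nodes have labels of depth $0$. So (a) and (b) hold again, and for $\sv$ all labels are admissible because $\eps$ is. By Lemma~\ref{lem.tree}, the root satisfies $\eps$ in $M|\phi$.
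\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.nf}]
Let a state $s$ have $d$-type $\delta$ in $M$ and $d$-type $\eps$ in $M|\phi$. Then $\phi$ has value $\Phi(\delta)$ at $s$ before the announcement and value $\Phi(\eps)$ after it. Moreover, $M,s\models\Dia_A\phi$ iff $\eps$ has a successor for every agent. If $M\in\sv$ and $\delta\in\Phi$, then $\eps$ is admissible, since $s$ generates an $\sv$ submodel of $M|\phi$. By Lemma~\ref{lem.real}, the pairs $(\delta,\eps)$ that violate the stated conditions are therefore exactly the pairs that come from counterexamples in $\X$.
\end{proof}

\section{Characterization by guarded forms} \label{sec.guard}

We first check that guarded forms can be read as formulas of the original language. For a type or entry $\delta$, let $\delta^\Dia$ result from erasing the $\Box$-conjunct of every $\nabla$ in it.

\begin{lemma} \label{lem.elim}
If $\neg\xi$ is $\kfv$-equivalent to the disjunction of a set $\Psi$ of types, then $\forall\xi$ is $\kfv$-equivalent to $\bigwedge_{\delta\in\Psi}\neg\delta^\Dia$. Hence every formula of $\lang_\forall$ is $\kfv$-equivalent to a basic formula.
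\end{lemma}

\begin{proof}
We show that $M,s\models\delta^\Dia$ iff some $\kfv$ refinement of $(M,s)$ satisfies $\delta$. A refinement satisfying $\delta$ satisfies $\delta^\Dia$. That formula is built from literals and $\top$ by conjunctions and diamonds, so it passes from the refinement to $(M,s)$.

Conversely, let $M,s\models\delta^\Dia$. Map the tree of $\delta$ into $M$, starting with $f(\text{root})=s$. Send the $a$-child of $t$ that corresponds to an entry $x$ to an $a$-successor of $f(t)$ satisfying $x^\Dia$. Give each node the valuation of its image. Any two $a$-successors of a state of $M$ are $a$-successors of each other, so $f$ preserves all arrows of the plain model. That model therefore refines $(M,s)$, and it satisfies $\delta$ by Lemma~\ref{lem.tree}.

For the last claim, eliminate quantifiers and announcements from the inside out.
\end{proof}

The idea of the guarded form is as follows. Simply changing the value of $\psi$ where it misbehaves also changes the update, and this may create new failures one step further back. Instead, we discard all possibilities of an agent as soon as one of them falsifies $G$, and we evaluate $\psi$ in what is left. A state whose possibilities have been discarded imposes no requirement, because the announcement is not believable there. No new failures appear in what is left, because $G$ has already inspected all refinements.

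Discarding creates dead ends, and validity on $\kdfv$ says nothing about those. The next lemma deals with them. It protects the paths to nearby dead ends, so that any dead end that matters is still visible after the update.

\begin{lemma} \label{lem.dead}
Let $\phi$ be basic of depth at most $d$, where $d\geq1$, and believable $\sigma$-valid on $\kdfv$. Put $\psi=\phi\vel D_{2d}$. Then
$(\sigma_1(\psi)\et\Dia_A\psi)\imp[\psi](\sigma_2(\psi)\vel D_{3d})$
is valid on $\kfv$.
\end{lemma}

\begin{proof}
Let $N\in\kfv$ and $N,s\models\sigma_1(\psi)\et\Dia_A\psi$. Put $N'=N|\psi$ and assume $N',s\models\neg D_{3d}$. We must show $N',s\models\sigma_2(\psi)$.

Let $t$ be at most $d$ steps from $s$ in $N'$, where $t=s$ is allowed. Then $N,t\models\neg D_{2d}$. Otherwise $N$ has a path of length at most $2d$ from $t$ to a dead end. All states on it satisfy $D_{2d}$, so the path survives in $N'$, and it still ends in a dead end. This would give $N',s\models D_{3d}$.

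So $\psi$ and $\phi$ agree in $N$ at all such $t$. As $\phi$ implies $\psi$, every state fewer than $d$ steps from $s$ in $N'$ has the same successors in $N'$ as in $N|\phi$. It follows that $N,s\models\sigma_1(\phi)\et\Dia_A\phi$, and that $\phi$ has the same value at $(N',s)$ and $(N|\phi,s)$.

Extend $N$ with a new state $z$ that has a loop for every agent, and add an $a$-arrow to $z$ from each state without $a$-successors. Such a state is not the target of an $a$-arrow, so the extension is in $\kdfv$. Hence $(\sigma_1(\phi)\et\Dia_A\phi)\imp[\phi]\sigma_2(\phi)$ holds at $s$ in the extension. This formula has a basic equivalent of depth at most $2d$, and no state within $2d$ steps of $s$ has received an arrow. So it also holds at $(N,s)$, and we get $N',s\models\sigma_2(\phi)$. Since $D_{2d}$ is false at $(N',s)$, we conclude that $N',s\models\sigma_2(\psi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.guard}]
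We first show that guarded forms have the stated properties. Write $g$ for $g_\sigma(\psi,D)$ and $\chi$ for $\Box_AG$. Let either $M\in\kfv$ and $D=\bot$, or $M\in\kdfv$ and $D=D_k$. In both cases $D$ is false throughout $M$. Put $N=M|\chi$ and $M'=M|g$.

The target $t$ of an arrow is its own successor, so $\chi$ implies $G$ at $t$. Hence $M,t\models g$ iff $M,t\models\chi$ and $N,t\models\psi$. This gives the first of the equations
\begin{equation} \label{eq.updates}
M'=N|\psi, \qquad M'|\chi=M'.
\end{equation}
The second holds because every target in $M'$ satisfies $\chi$ in $M$, and $\chi$ is persistent.

Assume $M,s\models\sigma_1(g)\et\Dia_Ag$. If $\Dia_a\neg G$ held at $s$, it would hold at all $a$-successors of $s$. Then $g$ would be false at all of them, contrary to $\Dia_ag$. So $M,s\models\chi$. If $G$ failed at $s$, then $g$ would have the value of $\sigma_1(\bot)$, which is the opposite of $\sigma_1$. So $M,s\models G$, and therefore $N,s\models\sigma_1(\psi)$. Also $N,s\models\Dia_A\psi$, because $s$ is not a dead end of $M'=N|\psi$. Since $(N,s)$ refines $(M,s)$, the formula $G$ yields
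\[ M',s\models\sigma_2(\psi)\vel D. \]
If $D$ holds at $(M',s)$, then $g$ has value $\sigma_2$ there by definition. Otherwise, persistence of $\chi$ and $G$ together with (\ref{eq.updates}) shows that $g$ and $\psi$ have the same value at $(M',s)$, and that value is $\sigma_2$. Thus $g$ is believable $\sigma$-valid.

In the case $D=D_k$ the assumption $\Dia_Ag$ is not needed. If it fails at $s$, then $s$ is a dead end of $M'$, so $D_k$ holds there and $g$ again has value $\sigma_2$.

Next we show that nothing is missed. If $\phi$ is believable $\sigma$-valid on $\kfv$, the guard $G$ of $g_\sigma(\phi,\bot)$ is valid, and so $g_\sigma(\phi,\bot)$ is $\kfv$-equivalent to $\phi$. With invariance under $\kfv$-equivalence this proves (1). If $\phi$ is believable $\sigma$-valid on $\kdfv$, we may take it to be basic of depth at most $d$, with $d\geq1$. By Lemma~\ref{lem.dead} the guard of $g_\sigma(\phi\vel D_{2d},D_{3d})$ is valid. So this formula agrees with $\phi$ on models without dead ends, which proves (2).

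For (3), write $h$ for $H\et[H]\psi$. Let $M\in\sv$ and $M,s\models h$, and put $N=M|H$. The state $s$ generates an $\sv$ submodel of $N$, so $N,s\models\rho\et\psi$. By $H$, the model $M|h=N|\psi$ satisfies $\sigma_2(\psi)$ at $s$. By persistence, $H$ holds in $M|h$ at $s$ and at every target. So $h$ and $\psi$ have the same value at $(M|h,s)$. Thus $h$ is $\sigma$-valid on $\sv$, and so is every $\sv$-equivalent formula.

Conversely, let $\phi$ be $\sigma$-valid on $\sv$. Every basic $\sv$-validity $\theta$ is derivable from the axioms of $\kfv$ and the axioms $\Box_a\xi\imp\xi$ by modus ponens and necessitation. By induction on the derivation, $\rho\imp\theta$ is valid on $\kfv$ for some reflexivity formula $\rho$: use conjunction for modus ponens, and $\Box_a$ for necessitation. Apply this to a basic equivalent of $\phi\imp[\phi]\sigma_2(\phi)$ and take $\psi=\phi$. Then $H$ is valid, and $H\et[H]\psi$ is equivalent to $\phi$.
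\end{proof}

\section{What a schema cannot do} \label{sec.limits}

\begin{proof}[Proof of Proposition~\ref{prop.limits}(1)]
Let $\theta(x)$ be $\neg x\imp[x]x$ or $(\neg x\et\Dia x)\imp[x]x$, according to the property, and put
\[ \tau(x)=(\theta(x)\et\Box\theta(x))\imp x. \]
If $\theta(\psi)$ is valid on $\X$, then $\tau(\psi)$ is $\X$-equivalent to $\psi$. Now let $\psi$ be arbitrary and let $\tau(\psi)$ be false at $s$. Then $\theta(\psi)\et\Box\theta(\psi)$ holds throughout the generated submodel $\{s\}\cup R(s)$. On that submodel $\tau(\psi)$ and $\psi$ agree and induce the same update. So $\psi$ is false at $s$, and it is believable if $\tau(\psi)$ is. By $\theta(\psi)$, it is true after the update whenever the property requires this of $\tau(\psi)$. Finally, $\psi$ implies $\tau(\psi)$.
\end{proof}

The negative parts rest on one observation. Let $\mathcal C$ be a class of pointed $\kfv$ models that is closed under updates and under moving the point to a successor. If $\tau$ contains $\forall$, let it also be closed under refinements. {\em If $\psi$ and $\psi'$ agree on $\mathcal C$, then so do $\tau(\psi)$ and $\tau(\psi')$.} This follows by induction on $\tau$. In the announcement case, the two announced formulas agree at all reachable states, so the point generates the same submodel in both updates.

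Suppose in addition that $\tau$ is a general solution on $\X$, at a depth that covers $\psi'$, and that $\psi'$ is a true lie on $\kfv$. Then
\begin{equation} \label{eq.agree}
\tau(\psi) \text{ agrees with } \psi \text{ at each member of $\mathcal C$ whose generated submodel is in } \X.
\end{equation}
For a Boolean formula $q$, let $\mathcal C_q$ be the class of pointed $\kfv$ models whose generated submodel has no $q$-state. It has all three closure properties. Below, $a$ and $b$ are distinct agents, and any further agent has the same relation as $b$.

\begin{proof}[Proof of Proposition~\ref{prop.limits}(2)]
Take five mutually exclusive, satisfiable Boolean formulas $e,o,c,q,r$, which we call colours. Put
\begin{align*}
\beta &= (e\vel o)\et\neg(\nabla_a\{e,o\}\et\nabla_b\{e,o\}),\\
\pi &= c\et\Box_a\neg\beta\et\Dia_a\Dia_b\Dia_a\beta,\\
\psi &= \neg\big(((c\vel q)\et\Dia_bq)\ \vel\ (\Box_b\neg q\et\Dia_br\et(r\vel\pi))\big).
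\end{align*}
Obtain $\psi_1$ from $\psi$ by replacing $\pi$ with $\bot$, and let $\psi_2=\neg(\Dia_br\et(r\vel\pi))$. All three have depth at most $4$, and $\psi$ agrees with $\psi_2$ on $\mathcal C_q$.

Both $\psi_1$ and $\psi_2$ are true lies on $\kfv$. After announcing $\psi_2$, the formula $\Dia_br$ is false everywhere. If $\psi_1$ is false at a state of colour $c$ or $q$, the announcement removes all $b$-successors of colour $q$, and $\psi_1$ becomes true. If it is false at a state of colour $r$, it is false at all $b$-successors of colour $r$. These are removed, and again $\psi_1$ becomes true.

We use two $\kdfv$ models, whose states are named after their colours.
\begin{itemize}
\item $Z$ has the states $e,o,c,q,r$. The $a$-classes are $\{e,o,c\},\{q\},\{r\}$. The $b$-classes are $\{e,o\}$ and $\{q,r\}$, and $R_b(c)=\{q,r\}$.
\item $M$ has the states $e_i,o_i,c_i$ for $i\geq0$, and $q,r$. The $a$-classes are $\{e_i,o_i,c_i\},\{q\},\{r\}$. The $b$-classes are $\{e_0\}$, $\{o_i,e_{i+1}\}$ and $\{q,r\}$, and $R_b(c_i)=\{q,r\}$.
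\end{itemize}
Suppose that $\tau$ is a general solution without $\forall$, and let $\phi$ be a basic equivalent of $\tau(\psi)$.

Let $\mathcal C$ consist of the pointed models obtained from $Z$ by deleting all arrows into some set of states. This class is closed under updates and successors. The formula $\pi$ is false on $\mathcal C$, because if $e$ or $o$ is reachable from $c$ at all, it is an $a$-successor of $c$. So $\psi$ agrees with $\psi_1$ on $\mathcal C$. By (\ref{eq.agree}), in $Z$ the formula $\phi$ is true at $e,o,r$ and false at $c,q$.

Sending each state of $M$ to its colour gives a map to $Z$ that satisfies the bisimulation conditions everywhere except at $e_0$. As $\phi$ has finite depth, in $M$ it is true at $r$ and false at $q$, and for all large $i$ it is true at $e_i,o_i$ and false at $c_i$.

Put $M'=M|\phi$. Call $i$ {\em good} if, in $M$, $\phi$ is true at $e_i,o_i$ and false at $c_i$, and, in $M'$, $\beta$ is false at $e_i,o_i$. All large $i$ are good. But $0$ is not, since $e_0$ has no $b$-successor of colour $o$. Choose a good $j$ such that $j-1$ is not good.

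Since $\beta$ fails at $e_j$ in $M'$, the arrows into $o_{j-1}$ survive. If $\beta$ also fails at $o_{j-1}$, then the arrows into $e_{j-1}$ survive and those into $c_{j-1}$ do not. In that case $\beta$ holds at $e_{j-1}$, because $j-1$ is not good. Either way $M',o_{j-1}\models\Dia_a\beta$, and so $M',c_j\models\pi$. The only $b$-successor of $c_j$ in $M'$ is $r$. Hence $\psi$ is false at $(M',c_j)$.

This pointed model is in $\mathcal C_q$. Its generated submodel is serial: reachable states of colours $e,o,r$ keep their loops, every $c_i$ has the $b$-successor $r$, and each reachable $c_i$ has an $a$-loop, except $c_j$, which has the $a$-successor $e_j$. By (\ref{eq.agree}), $\phi$ is false at $(M',c_j)$. But $\phi$ is false at $(M,c_j)$, and it is believable there, as $e_j$ and $r$ show. So $\phi$ is not a believable true lie on $\kdfv$, which is the weakest of the properties in question. This is a contradiction.
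\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.limits}(3)]
Now let $p,q,r$ be variables, and put
\[ \psi=\neg\big((p\et(\Dia_ap\vel\Dia_bp\vel\Dia_ar))\ \vel\ (q\et\Dia_aq)\ \vel\ (r\et\neg q\et\Dia_ar\et\Box_a\neg q)\big). \]
Obtain $\psi_1$ by replacing $q$ with $\bot$, and $\psi_2$ by replacing $p$ with $\bot$. After announcing $\psi_1$, the formulas $\Dia_ap$, $\Dia_bp$ and $\Dia_ar$ are false everywhere. If $\psi_2$ is false at a $q$-state, its announcement makes $\Dia_aq$ false there. If it is false at a $\neg q$-state, its announcement makes $\Dia_ar$ false there. So both are true lies on $\kfv$.

Suppose that $\tau$ is a general solution. By Lemma~\ref{lem.elim} and (\ref{eq.agree}), $\tau(\psi)$ is $\kfv$-equivalent to a basic true lie $\phi$ that agrees with $\psi$ on $\mathcal C_q\cup\mathcal C_p$.

Let $M$ have a state $v$ where only $q$ is true, a state $c_0$ where only $r$ is true, and states $c_1,c_2,\dots$ where only $p$ is true. Put $R_a(v)=R_a(c_0)=R_a(c_1)=\{v,c_0\}$ and $R_b(v)=R_b(c_0)=\emptyset$. For odd $i$ put $R_b(c_i)=R_b(c_{i+1})=\{c_i\}$, and for even $i\geq2$ put $R_a(c_i)=R_a(c_{i+1})=\{c_i\}$.

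Both $(M,v)$ and $(M,c_0)$ are in $\mathcal C_p$, so $\phi$ is false at $v$ and true at $c_0$. Hence every $(M|\phi,c_i)$ is in $\mathcal C_q$. If $M,c_i\models\phi$, the arrow from $c_{i+1}$ to $c_i$ survives. Then $\psi$, and so $\phi$, is false at $(M|\phi,c_{i+1})$. As $\phi$ is a true lie, it follows that $M,c_{i+1}\models\phi$. Thus $\phi$ holds at every $c_i$.

However, once $i$ exceeds the depth of $\phi$, making $q$ false at $v$ does not affect the value of $\phi$ at $c_i$. The modified model is in $\mathcal C_q$, and $\psi$ is false at $c_i$ there. This is a contradiction.
\end{proof}

\section{Announcing whether, forever} \label{sec.whether}

As in the examples of \citet{adw}, each announcement will remove the leaves of a tree. The new difficulty is that all states that survive an announcement whether $\phi$ must agree on $\phi$. So the next digit of $\sigma$ has to be readable at every state, and not only at the root.

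\begin{proof}[Proof of Proposition~\ref{prop.whether}]
With $i$ ranging over the agents $a,b$, put
\[ \lambda=\bigvee_i(\Box_ip\vel\Box_i\neg p), \qquad \kappa=\bigvee_i\big(\Dia_i(\lambda\et p)\et\Dia_i(\lambda\et\neg p)\big), \qquad \phi=(\kappa\leftrightarrow\neg\lambda). \]
We build a tree as in Section~\ref{sec.nf}, whose nodes have ranks. The root has rank $\omega$ and satisfies $p$. A node of rank $n$ has, for each free agent $i$ and each $k<n$, an $i$-child of rank $k$ with the opposite value of $p$. If $\sigma_{k+1}=1$, it also has an $i$-child of rank $k$ with the same value of $p$. Let $M_k$ be the restriction of the reflexive model of this tree to the nodes of rank at least $k$.

An $i$-class of $M_k$ consists of a node $t$ at which $i$ is free, together with its $i$-children of rank at least $k$. If $t$ has rank $k$, the class is a singleton. Otherwise it contains both values of $p$, and we call it mixed. Both classes of the root are mixed, and so is the class that any other node shares with its parent. Hence $\lambda$ holds in $M_k$ exactly at the nodes of rank $k$.

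A mixed class contains nodes of rank $k$ with both values of $p$ iff $\sigma_{k+1}=1$, and a singleton never does. Every node lies in a mixed class, so $\kappa$ has value $\sigma_{k+1}$ throughout $M_k$. Therefore $\phi$ has value $\sigma_{k+1}$ at the nodes of rank above $k$, including the root, and the opposite value at the nodes of rank $k$. Announcing whether $\phi$ at the root thus turns $M_k$ into $M_{k+1}$, and $M_0$ is the required model.
\end{proof}

\section{Conclusions}

The characterization of believable true lies extends from one agent to any finite number. In normal forms, the function that describes the single-agent update becomes a forth-and-back relation. In the generative description, a guard that inspects the agent's possibilities becomes a guard that inspects all refinements. The same two devices handle the successful and the self-refuting formulas of multi-agent $\sv$.

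Two questions remain. Proposition~\ref{prop.limits} only excludes schemata that leave the given true lies fixed, and we do not know whether a grammar of another kind generates the multi-agent true lies within $\lang$. Also, with two or more agents the number of types grows non-elementarily with the depth. It would be useful to have a condition as simple as Definition~\ref{def.becomes} for a more concise normal form.

\end{document}
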